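\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{Pr}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Zc}{Z^{{\rm c},M}}
\newcommand{\Nc}{N^{\rm c}}

\title{A Fisher Information Law for the Privacy Loss in Cloud-based Multi-sensor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation problem of Nekouei, Skoglund and Johansson, in which each of $M$ sensors measures the sum of a common process, a private local process and a noise. These are independent, and both processes are finite-valued. In the global scheme, a cloud observes the sum of the measurements in Gaussian receiver noise, and the privacy loss of a sensor is known to be $O(1/M)$ for Gaussian sensor noises. We determine this loss up to a factor $1+o(1)$: it is half the variance of the local process times the Fisher information of the received signal. The sensors may be heterogeneous, and their noises need neither moments nor densities. We assume a uniform Cram\'er-type condition on the noises and subexponential growth of the sensors' scales, and show that neither assumption can be omitted. For identical sensors whose noise satisfies Cram\'er's condition and is attracted to an $\alpha$-stable law, the loss is $M^{-2/\alpha+o(1)}$. For identical sensors with an arbitrary noise law, we find the limit of $M$ times the loss. Finally, for the local scheme with identical sensors, we find the limiting privacy level and, if the noise has a positive density, the exact order of convergence.
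\end{abstract}

\section{Introduction}
\subsection{Motivation}
A sensor network that delegates estimation to a cloud must send it data, and these data usually depend on private events near each sensor. Aggregation is a cheap protection: if only a sum is delivered, each sensor is hidden by the fluctuations of the others.

Nekouei, Skoglund and Johansson \cite{NSJ} quantified this effect. Let $L_M$ be the mutual information between one sensor's private variable $X$ and the noisy sum $\Zc$ of $M$ measurements. For Gaussian noises with variances at least $\sigma^2_{\min}$, their Theorem~2 gives
\begin{equation}\label{eq:old}
\limsup_{M\to\infty}ML_M\le\frac{\Delta^2}{2\sigma_{\min}^2},
\end{equation}
where $\Delta$ is the width of the support of $X$. This bound is one-sided, diverges as the sensors become accurate, and does not cover impulsive or quantized noise. We ask what the privacy loss actually is, and which property of the network determines it.

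\subsection{Contributions}
Our main result, Theorem~\ref{th:main}, is the equivalence
\begin{equation}\label{eq:law}
L_M=\big(1+o(1)\big)\,\tfrac12\Var(X)\,\J(\Zc),
\end{equation}
where $\J$ is the Fisher information and the receiver noise is Gaussian. It holds for heterogeneous sensors whose noises satisfy a uniform Cram\'er-type condition and whose scales grow subexponentially. The sum need not obey any limit theorem. We bound the error in \eqref{eq:law}, and show that \eqref{eq:law} can fail for lattice noise and for scales growing at any exponential rate.

We then evaluate the loss. Under the same noise condition, Theorem~\ref{th:rates} gives the exact constant for heterogeneous sensors with uniformly integrable squared fluctuations, and the rate $M^{-2/\alpha+o(1)}$ for identical sensors with noise attracted to an $\alpha$-stable law. For identical sensors, Theorem~\ref{th:all} replaces \eqref{eq:old} by an exact limit for every law of the sensor noise.

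The paper \cite{NSJ} also treats a local scheme, in which the sensors report their own estimates. Its Theorem~1 finds the limiting privacy level for identical sensors and binary processes, under a non-degeneracy condition. Theorem~\ref{th:local} allows all finite alphabets and removes that condition. It also gives the exact order of convergence when the noise has a positive density.

\subsection{Related Work}
After \cite{NSJ}, Zhan \cite{Zhan} bounded the mutual information leaked by over-the-air estimation, for instance in Gaussian and Bernoulli models. Elkordy \emph{et al.} \cite{Elk} derived $O(1/M)$ upper bounds for secure aggregation from entropic central limit theorems. They assume identically distributed updates, with fourth-moment or log-concavity conditions. Su \emph{et al.} \cite{Su} found the leading term $(m-1)/(2M)$ for a different observation, the shuffled list of $M$ i.i.d.\ $m$-ary variables.

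The expansion $\MI[X;\epsilon X+V]\sim\epsilon^2\Var(X)\J(V)/2$ for a \emph{fixed} regular noise $V$ is classical; see \cite{PvM} and its references. In \eqref{eq:law} the noise changes with $M$, and its Fisher information may be far smaller than $1/M$. We therefore need a \emph{relative} error bound that is uniform in the noise. We obtain it from the log-convexity of Fisher information along the one-dimensional heat flow, due to Ledoux, Nair and Wang \cite{LNW} and related to an identity of Cheng and Geng \cite{CG}. To our knowledge, this uniform expansion and \eqref{eq:law} are new.

Convergence in Fisher information of normalized i.i.d.\ sums is known for normal limits \cite{JB,BCG1} and non-extremal stable limits \cite{BCG2}, provided the information is eventually finite. Our evaluation of $\J(\Zc)$ follows ideas of \cite{BCG1,BCG2}. The proof of Theorem~\ref{th:all} expands the posterior to second order, as in \cite{Su}, and uses an elementary case of the maximal correlation bound of \cite{DKS}. Conditional expectations given a sum were studied earlier by Zabell \cite{Zab}. For the local scheme, the role of Chernoff information in the decay of posterior entropy goes back to Kanaya and Han \cite{KH}, and we use the tilting argument of \cite{BR}.

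Section~\ref{sec:model} describes the model and Section~\ref{sec:res} states the results. Section~\ref{sec:num} evaluates them in an example, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}
We use the model of \cite{NSJ}. Its processes are i.i.d.\ in time, so we omit the time index. Sensor $j\in\{1,\dots,M\}$ measures
\[
Z^j=Y+X^j+N^j .
\]
The common variable $Y$ and each local variable $X^j$ take finitely many real values, and $N^j$ is a real-valued noise. All these variables are independent, and their laws do not depend on $M$. The sensors are \emph{identical} if the law of $(X^j,N^j)$ does not depend on $j$. After relabeling, we study sensor~1. We write $X=X^1$ and $N=N^1$, and assume that $X$ is not constant.

\subsubsection{Estimation Problem}
The cloud's task is to estimate $Y$. In the local scheme, sensor $j$ reports the maximum a posteriori estimate $\hat Y^j$ of $Y$ given $Z^j$. Identical sensors break ties by the same rule. In the global scheme, the cloud observes
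\[
\Zc=\sum_{j=1}^MZ^j+\Nc,
\]
where $\Nc$ is an independent centered Gaussian variable with variance $\sigma_{\rm c}^2>0$.

\subsubsection{Privacy Metric}
The privacy levels of sensor~1 in the two schemes are $\HH[X|\hat Y^1,\dots,\hat Y^M]$ and $\HH[X|\Zc]$. The privacy loss of the global scheme is
\[
L_M=\HH[X]-\HH[X|\Zc]=\MI[X;\Zc].
\]
Logarithms are natural. The Fisher information of a variable $V$ with density $f$ is $\J(V)=\int f'^2/f=4\int((\sqrt f)')^2$, and we put $J_M=\J(\Zc)$. We say that $V$ has a \emph{Gaussian component of variance} $s>0$ if it is distributed as $U+G_s$, where $G_s\sim\mathcal N(0,s)$ is independent of an arbitrary variable $U$. The \emph{width} of a finite-valued variable is its largest value minus its smallest. The letters $c,C$ denote positive constants that do not depend on $M$ and may change from line to line.

\section{Privacy Analysis of the Local and Global Schemes}\label{sec:res}
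We begin with the local scheme, which is the simpler one. The main result concerns the global scheme and appears in the second subsection.

\subsection{Privacy Level of the Local Scheme}
Let the sensors be identical. Call two values of $Y$ equivalent if they induce the same law of $\hat Y^1$, and let $\bar Y$ be the class of $Y$. Let $Q_a$ be the law of $\hat Y^1$ given $\bar Y=a$, and let $\pi_{a,u}$ be the law of $X$ given $\bar Y=a$ and $\hat Y^1=u$. A pair of classes $(a,b)$ is \emph{relevant} if $\pi_{a,u}\ne\pi_{b,u}$ for some $u$ with $Q_a(u)Q_b(u)>0$. The Chernoff information of the pair is
\[
\mathsf C(a,b)=-\log\inf_{0<\lambda<1}\sum_uQ_a(u)^\lambda Q_b(u)^{1-\lambda}.
\]

\begin{theorem}\label{th:local}
For identical sensors, the difference
\[
\Gamma_M=\HH[X|\hat Y^1,\dots,\hat Y^M]-\big(\HH[X]-\MI[X;\bar Y,\hat Y^1]\big)
\]
is nonnegative and tends to zero. Suppose also that $N$ has an everywhere positive density. If no pair is relevant, then $\Gamma_M=0$ for all $M$. Otherwise
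\[
\Gamma_M=\Theta\big(M^{-1/2}e^{-M\mathsf C_*}\big),\qquad \mathsf C_*=\min_{(a,b)\ {\rm relevant}}\mathsf C(a,b).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

Under the hypotheses of \cite[Theorem~1]{NSJ}, $\bar Y$ determines $Y$, and the first assertion reduces to that theorem. The second shows that confusing two values of $Y$ helps privacy only if they lead to different inferences about $X$.

\subsection{Privacy Level of the Global Scheme}
The key step is a weak-signal expansion that holds uniformly over all noises with a Gaussian component.

\begin{lemma}\label{lem:weak}
Let $V$ have a Gaussian component of variance $s$. Let $\xi$ be independent of $V$ and finite-valued, with width $\Delta$. Then
\[
\Big|\MI[\xi;\xi+V]-\tfrac12\Var(\xi)\J(V)\Big|\le\Delta^3\,\J(V)\sqrt{\frac2s\log\frac{2}{s\J(V)}} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weak}.
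\end{proof}

For Gaussian sensor noises with variances $\sigma_j^2$, the lemma applies to $V=\Zc-X$ with $s=\sigma_{\rm c}^2+\sum_j\sigma_j^2$. It then bounds $L_M$ from both sides for every $M$. To treat general noises, we use the following assumptions.

\begin{enumerate}
\item[(A1)] There are $p\in(0,1]$, $B<\infty$ and $\theta<1$ such that the law of each $N^j$ is a mixture giving weight $p$ to the law of a sum $\xi_j+\eta_j$ of independent variables, where
\[
|\xi_j|\le B,\qquad \sup_{|t|\ge1}|\E e^{\ii t\xi_j}|\le\theta .
\]
The variable $\eta_j$ and the rest of the mixture are arbitrary.
\item[(A2)] There are intervals $I_j$ of length at most $e^{o(j)}$ such that $\Pp(X^j+N^j\in I_j)\to1$.
\end{enumerate}

Gaussian noises with variances at least $\sigma^2_{\min}>0$ satisfy (A1), with $\xi_j$ uniform on $[-1,1]$. For identical sensors, (A2) always holds, and (A1) is equivalent to Cram\'er's condition $\limsup_{|t|\to\infty}|\E e^{\ii tN}|<1$. Indeed, (A1) bounds this limit by $1-p+p\theta$. Conversely, Cram\'er's condition gives $\sup_{|t|\ge t_0}|\E e^{\ii tN}|<1$ for every $t_0>0$, and conditioning on $|N|\le B$ changes the characteristic function by at most $2\Pp(|N|>B)$. Every law with an absolutely continuous part satisfies Cram\'er's condition, as do some singular laws.

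The next auxiliary lemma makes Lemma~\ref{lem:weak} available under (A1).

\begin{lemma}\label{lem:comp}
Under (A1), the total noise $T_M=\Nc+\sum_{j\le M}N^j$ is within total variation distance $Ce^{-cM}$ of a variable $\tilde T_M$ with a Gaussian component of variance $cM$. The constants depend only on $p,B,\theta,\sigma_{\rm c}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Under (A1), for every $M\ge1$,
\begin{equation}\label{eq:main}
\Big|L_M-\tfrac12\Var(X)J_M\Big|\le CJ_M\sqrt{\frac1M\log\Big(2+\frac1{MJ_M}\Big)}+Ce^{-cM},
\end{equation}
where $c,C$ depend only on $p,B,\theta,\sigma_{\rm c}$ and the law of $X$. If (A2) also holds, then $J_M\ge e^{-o(M)}$ and
\begin{equation}\label{eq:ratio}
\lim_{M\to\infty}\frac{L_M}{J_M}=\frac{\Var(X)}2 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
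\end{proof}

Thus, to first order, the network affects the privacy of each fixed sensor only through the number $J_M$. In the setting of \eqref{eq:old} we have $J_M\le1/(M\sigma^2_{\min})$, so \eqref{eq:main} gives \eqref{eq:old} with $\Var(X)\le\Delta^2/4$ in place of $\Delta^2$. That much also follows from the capacity of the Gaussian channel. The next theorem uses \eqref{eq:ratio} to obtain the exact behavior.

\begin{theorem}\label{th:rates}
Assume (A1).

(a) If the variables $W_j=X^j+N^j$ are integrable and the squares $(W_j-\E W_j)^2$ are uniformly integrable, then
\[
L_M=\big(1+o(1)\big)\frac{\Var(X)}{2\sum_{j=1}^M\big(\Var(X^j)+\Var(N^j)\big)} .
\]

(b) Let the sensors be identical, with $\E N^2=\infty$. Suppose that $(\sum_{j\le M}N^j-b_M)/a_M$, with $a_M>0$, converges in law to a non-degenerate stable variable $S$ of index $\alpha\in(0,2]$. Then $L_M=\Theta(a_M^{-2})=M^{-2/\alpha+o(1)}$. If $\alpha\ne1$, then
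\[
\lim_{M\to\infty}a_M^2L_M=\tfrac12\Var(X)\J(S).
\]
If $\alpha=1$, this limit holds along any subsequence with $M/a_M\to\infty$. Along a subsequence with $M/a_M\to\lambda<\infty$, it holds with $S+\lambda Y$ in place of $S$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rates}.
\end{proof}

By part (a), the other sensors' private data protect sensor~1 as effectively as noise of the same variance. In part (b) with $1<\alpha<2$, the loss is polynomially smaller than $1/M$, while the cloud still recovers $Y$ by the law of large numbers.

For identical sensors, the coefficient of $1/M$ can be found without (A1).

\begin{theorem}\label{th:all}
For identical sensors and every law of $N$,
\[
\lim_{M\to\infty}ML_M=\frac{\Var(X)}{2\big(\Var(X)+\Var(N)\big)},
\]
where the right side is read as zero if $\E N^2=\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

This covers quantized noise and noiseless sensors. The limit never exceeds $1/2$, whereas the right side of \eqref{eq:old} can be arbitrarily large. We close with the role of the assumptions in Theorem~\ref{th:main}.

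\begin{lemma}\label{lem:sharp}
There is a network satisfying (A2) for which $L_M/J_M\to0$. For every $\kappa>0$, there is also a network with i.i.d.\ Gaussian noises, and with binary $X^j$ of width at most $e^{\kappa j}$, for which $L_M/J_M\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Hence (A1) cannot be omitted from \eqref{eq:ratio}, and $e^{o(j)}$ in (A2) cannot be replaced by any exponential.

\section{Numerical Results}\label{sec:num}
We evaluate the formulas for the alphabet $\{0,\frac12\}$ used in \cite{NSJ}. Let $Y$ and all $X^j$ be uniform, and let all noises be centered Gaussian with variance $\sigma^2$. The table compares two upper bounds on $\lim ML_M$ with its exact value.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & formula & $\sigma^2=0.01$ & $\sigma^2=0.1$ & $\sigma^2=1$\\
\midrule
Bound \eqref{eq:old} & $1/(8\sigma^2)$ & 12.5 & 1.25 & 0.125\\
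Gaussian capacity bound & $1/(32\sigma^2)$ & 3.125 & 0.313 & 0.0313\\
Exact limit & $1/(2+32\sigma^2)$ & 0.431 & 0.192 & 0.0294\\
\bottomrule
\end{tabular}
\end{center}

Here \eqref{eq:old} overstates the loss by the factor $4+1/(4\sigma^2)$. In the local scheme with $\sigma=\frac12$, each sensor compares its measurement with $\frac12$ and is correct with probability $q\approx0.671$. The two values of $Y$ form a relevant pair, and $\mathsf C_*=-\frac12\log(4q(1-q))\approx0.062$.

\section{Conclusions and Future Work}\label{sec:con}
Under (A1) and (A2), the privacy loss of the global scheme is asymptotic to $\frac12\Var(X)\J(\Zc)$. This yields exact constants, and shows that the rate $1/M$ is tied to finite noise variance. For identical sensors, we also found the coefficient of $1/M$ for every noise law and sharpened the analysis of the local scheme. We have not treated processes with memory, or the exact order of the loss for heavy-tailed noise that violates Cram\'er's condition.

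\appendices
\section{Proof of Theorem \ref{th:local}}\label{app:local}
Given $\bar Y=a$, the reports $\hat Y^2,\dots,\hat Y^M$ are i.i.d.\ with law $Q_a$ and independent of $(X,\hat Y^1)$. Therefore
\[
\Gamma_M=\MI[X;\bar Y|\hat Y^1,\dots,\hat Y^M]\le\HH[\bar Y|\hat Y^1,\dots,\hat Y^M].
\]
The laws $Q_a$ are distinct, so the right side tends to zero by the law of large numbers and Fano's inequality.

Now let $N$ have a positive density. Given any values of $(X,Y)$, a report has positive probability exactly when its decision region has positive Lebesgue measure. So the $Q_a$ have a common support, and each $\pi_{a,u}$ is positive on the support of $X$. Let $w_a$ be the posterior probability of $\bar Y=a$ given all reports, and write $\pi_a=\pi_{a,\hat Y^1}$. Then
\[
\Gamma_M=\E\sum_aw_a\mathsf D\Big[\pi_a\Big\|\sum_bw_b\pi_b\Big]\asymp\E\sum_{a,b}w_aw_b\|\pi_a-\pi_b\|_2^2\asymp\E\sum_{a,b:\,\pi_a\ne\pi_b}\min(w_a,w_b),
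\]
where $\asymp$ means equality up to constant factors. The first comparison follows from Pinsker's inequality and the bound $\mathsf D\le\chi^2$. In the second, the upper bound is $w_aw_b\le\min(w_a,w_b)$. For the lower bound, let $a^*$ maximize $w$, so that $w_{a^*}\ge c$. If $\pi_a\ne\pi_b$, then one of them, say $\pi_a$, differs from $\pi_{a^*}$, and $\min(w_a,w_b)\le Cw_aw_{a^*}$.

Put $n=M-1$. By Bayes' rule,
\[
\Gamma_M\asymp\sum_{(a,b)\ {\rm relevant}}\ \sum_{\mathbf u}\min\big(Q_a^{\otimes n}(\mathbf u),Q_b^{\otimes n}(\mathbf u)\big),
\]
which is zero if no pair is relevant. For a relevant pair, the infimum defining $\mathsf C(a,b)$ is attained at some $\lambda\in(0,1)$. Under the law proportional to $Q_a^\lambda Q_b^{1-\lambda}$, the variable $\log(Q_a/Q_b)$ has mean zero and positive variance. If $\Lambda_n$ is a sum of $n$ independent copies of it, the inner sum equals
\[
e^{-n\mathsf C(a,b)}\,\E\min\big(e^{(1-\lambda)\Lambda_n},e^{-\lambda\Lambda_n}\big).
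\]
By the Berry--Esseen theorem, $\Lambda_n$ lies in any given unit interval with probability at most $C/\sqrt n$. It lies in a sufficiently large fixed interval around zero with probability at least $c/\sqrt n$. The expectation is therefore $\Theta(n^{-1/2})$, which proves the theorem.

\section{Proof of Lemma \ref{lem:weak}}\label{app:weak}
\emph{Step 1: basic identities.} We use the following standard facts; see, for example, \cite{BCG1}. Fisher information is convex in the law and does not increase when an independent variable is added. In particular, $\J(U+G_s)\le1/s$. If $V$ has density $f$, then
\begin{equation}\label{eq:basic}
\sup f\le\sqrt{\J(V)},\qquad |t\,\E e^{\ii tV}|\le\sqrt{\J(V)} .
\end{equation}

Let $V=U+G_s$ have density $f$. Put $u=\sqrt f$ and $v_k=(\log f)^{(k)}$. With expectations taken under $f$, write $J=\J(V)=\E v_1^2$ and $K=\K(V):=\E v_2^2$. Each $f^{(k)}/f$ is the conditional expectation, given $V$, of a polynomial in $G_s$. So for every polynomial $P$ in the $v_k$, the moment $\E|P|$ is finite, locally uniformly in $s$. Since $Pf$ and $(Pf)'$ are integrable,
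\begin{equation}\label{eq:ibp}
\E[P'+v_1P]=0 .
\end{equation}
Taking $P=v_1^3$ gives $\E[v_1^2v_2]=-\E v_1^4/3$. The same integration by parts for $v_1|v_1|$ gives $\E|v_1|^3=-2\E[|v_1|v_2]$. Since $u''=u(v_2/2+v_1^2/4)$, we obtain
\begin{equation}\label{eq:u}
\|u'\|_2^2=\frac J4,\qquad\|u''\|_2^2=\frac K4-\frac{\E v_1^4}{48}\le\frac K4,\qquad\E|v_1|^3\le2\sqrt{JK}.
\end{equation}

Also, $\E(f''/f)^2=\E(v_2+v_1^2)^2=K+\E v_1^4/3\ge K$. Suppose that $V=V_1+V_2$, where the summands are independent and have Gaussian components. Then $f''=f_{V_1}'*f_{V_2}'$, so $f''/f$ is the conditional expectation of the product of their scores. By Jensen's inequality,
\begin{equation}\label{eq:K}
\K(V_1+V_2)\le\J(V_1)\J(V_2),\qquad\text{and in particular}\quad\K(U+G_s)\le4/s^2 .
\end{equation}

\emph{Step 2: $K$ is small relative to $J$.} The function $J(t)=\J(U+G_t)$ is log-convex \cite{LNW}. We include a proof, which uses the identity of \cite{CG}. Let $\mathcal L=\partial_t-\frac12\partial_z^2-v_1\partial_z$. The heat equation and \eqref{eq:ibp} give $\frac{d}{dt}\E P=\E[\mathcal LP]$. The moment bounds of Step~1 and Fubini's theorem justify this differentiation. Direct calculation gives $\mathcal Lv_1=0$, $\mathcal Lv_2=v_2^2$ and $\mathcal L(P^2)=2P\mathcal LP-P'^2$. Hence
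\[
J'(t)=-\E v_2^2,\qquad J''(t)=\E[v_3^2-2v_2^3].
\]
Let $R=v_3+2v_1v_2+v_1^3/3$. Using \eqref{eq:ibp} with $P=v_1v_2$ and $P=v_1^3$ gives $\E[v_1R]=J'(t)$. Using it with $P=v_1v_2^2$, $v_1^3v_2$ and $v_1^5$ gives $\E R^2=J''(t)-\E v_1^6/45$. The Cauchy--Schwarz inequality now yields $J'^2\le JJ''$, which is log-convexity.

Comparing the slope of $\log J$ at $s$ with the chord over $[s/2,s]$, and using $J(s/2)\le2/s$, we get
\begin{equation}\label{eq:KJ}
\frac KJ=-\frac{J'(s)}{J(s)}\le\frac2s\log\frac{J(s/2)}{J(s)}\le\frac2s\log\frac2{sJ}.
\end{equation}

\emph{Step 3: a pointwise inequality.} Let $a$ be a positive finite-valued variable with maximum $A$ and width $d$. Put $\Ent(a^2)=\E[a^2\log a^2]-\E a^2\log\E a^2$. We claim that
\begin{equation}\label{eq:pt}
|\Ent(a^2)-2\Var(a)|\le3d^3/A .
\end{equation}
If $d>A/2$, this follows from $0\le\Ent(a^2)\le\E a^2\log(A^2/\E a^2)\le A^2/e$ and $0\le2\Var(a)\le d^2/2$.

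If $d\le A/2$, write $a=\bar a(1+\eta)$, where $\bar a=\E a\ge A/2$ and $-\frac12\le\eta\le1$. With $\nu=\E\eta^2$,
\[
\Ent(a^2)=\bar a^2\big\{\E[2(1+\eta)^2\log(1+\eta)]-(1+\nu)\log(1+\nu)\big\}.
\]
By Taylor's theorem, the first term in braces differs from $3\nu$ by at most $\frac43\E|\eta|^3$. The second differs from $\nu$ by at most $\nu^2/2\le\frac12\E|\eta|^3$. So the left side of \eqref{eq:pt} is at most $2\E|a-\bar a|^3/\bar a$. This is at most $d^3/A$, because $\E|a-\bar a|^3\le d\,\Var(a)\le d^3/4$.

\emph{Step 4: integration.} Apply \eqref{eq:pt} to $a_z=u(z-\xi)$, for which $\MI[\xi;\xi+V]=\int\Ent(a_z^2)\,dz$. Let $w=f^{1/3}$, and let $I$ be an interval of length $\Delta$ containing the values of $\xi$. Since $u=w^{3/2}$, the mean value theorem gives
\[
\frac{d^3}A\le\frac{27}8\Big(\int_{z-I}|w'|\Big)^3 .
\]
Integrate in $z$, and use H\"older's inequality, $\|w'\|_3^3=\E|v_1|^3/27$ and \eqref{eq:u}. This gives
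\[
\Big|\MI[\xi;\xi+V]-2\int\Var(a_z)\,dz\Big|\le\tfrac38\Delta^3\E|v_1|^3\le\tfrac34\Delta^3\sqrt{JK}.
\]
Let $\xi'$ be an independent copy of $\xi$. By Plancherel's theorem,
\[
2\int\Var(a_z)\,dz=\frac1{2\pi}\E\int4\sin^2\Big(\frac{t(\xi-\xi')}2\Big)|\hat u(t)|^2dt .
\]
We have $0\le y^2-4\sin^2(y/2)\le\min(y^2,y^4/12)\le|y|^3/3$. So the right side differs from $\E(\xi-\xi')^2\|u'\|_2^2=\Var(\xi)J/2$ by at most $\Delta^3\|u'\|_2\|u''\|_2/3\le\Delta^3\sqrt{JK}/12$. The total error is at most $\Delta^3\sqrt{JK}$, and \eqref{eq:KJ} proves the lemma.

\section{Proof of Lemma \ref{lem:comp}}\label{app:comp}
We may assume that $M$ is large. Put $n=\lfloor pM/2\rfloor$. By Hoeffding's inequality, with probability at least $1-Ce^{-cM}$, at least $n$ noises are drawn from the component $\xi_j+\eta_j$. Having a Gaussian component of a given variance is preserved by mixing and by adding independent variables. After conditioning on the mixture labels and relabeling, it thus suffices to approximate $\Nc+\xi_1+\dots+\xi_n$. We divide its characteristic function by a Gaussian one. The saddle-point method, as used in \cite{Ric}, then shows that the low frequencies of the quotient define almost a probability density.

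\emph{Step 1: the candidate density.} Center the $\xi_j$, so that $|\xi_j|\le2B$, and let $\phi_j$ be their characteristic functions. With $\gamma=(1-\theta^2)/2$, we have $B^2\ge\Var(\xi_j)\ge1-|\phi_j(1)|^2\ge2\gamma$. For complex $|w|\le1/(8B)$ we have $|\E e^{w\xi_j}-1|<1/2$. So
\[
\Psi(w)=\frac1n\sum_{j\le n}\log\E e^{w\xi_j}-\frac{\gamma w^2}2
\]
is analytic and uniformly bounded on this disc. It satisfies $\Psi(0)=\Psi'(0)=0$ and $\beta:=\Psi''(0)\in[\gamma,B^2]$. By Cauchy's estimates, there is $r=r(B,\theta)\in(0,1]$ such that, for $|w|\le2r$,
\begin{equation}\label{eq:Psi}
|\Psi'''(w)|\le C,\quad|\Psi''(w)-\beta|\le\frac\beta{10},\quad|\Psi'(w)-\beta w|\le\frac{\beta|w|}{10},\quad\Big|\Psi(w)-\frac{\beta w^2}2\Big|\le\frac{\beta|w|^2}{20}.
\end{equation}
For real $x$ and real $|h|\le r/2$, define
\[
q_h(x)=\frac1{2\pi}\int_{-r}^re^{n\Psi(h+\ii t)-(h+\ii t)x}\,dt,\qquad q=q_0 .
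\]
These functions are real, by conjugate symmetry. Put $R_h(t)=\Psi(h+\ii t)-\Psi(h)-\ii t\Psi'(h)$. By \eqref{eq:Psi} and Taylor's theorem,
\begin{equation}\label{eq:R}
\operatorname{Re}R_h(t)\le-0.45\beta t^2,\qquad|R_h(t)+\Psi''(h)t^2/2|\le C|t|^3 .
\end{equation}
In particular, $|q_h(x)|\le e^{n\Psi(h)-hx}$ and $|q|\le1$.

\emph{Step 2: almost positivity.} On the segments joining $\pm\ii r$ to $h\pm\ii r$, \eqref{eq:Psi} gives $\operatorname{Re}\Psi\le-\beta r^2/4$. If $hx\ge0$, then also $|e^{-wx}|\le1$ on these segments. Cauchy's theorem therefore gives
\[
|q(x)-q_h(x)|\le Ce^{-cn}\qquad\text{whenever }hx\ge0 .
\]

Let $D=[n\Psi'(-r/2),n\Psi'(r/2)]\subset[-B^2n,B^2n]$. For $x\in D$, choose $h$ with $n\Psi'(h)=x$. Then $hx\ge0$, and $q_h(x)$ is a positive multiple of $\int_{-r}^re^{nR_h(t)}dt$. By \eqref{eq:R}, this integral differs from $\int_{-r}^re^{-n\Psi''(h)t^2/2}dt\ge c/\sqrt n$ by at most $Cn\int|t|^3e^{-cnt^2}dt\le C/n$. Thus $q_h(x)>0$ for large $n$, uniformly over $x\in D$.

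For $x\notin D$, take $h=\pm r/2$ with the sign of $x$. Then $hx\ge nh\Psi'(h)\ge0.9n\beta h^2$, while $\Psi(h)\le0.55\beta h^2$. Thus $|q_h(x)|\le e^{-cn}$. Together, the two cases show that $\tilde q=\max(q,0)\mathbf 1_D$ satisfies $\|q-\tilde q\|_\infty\le Ce^{-cn}$.

\emph{Step 3: comparison of densities.} Let $g$ be the $\mathcal N(0,\gamma n+\sigma_{\rm c}^2)$ density. Then
\[
(q*g)(x)=\frac1{2\pi}\int_{-r}^re^{-\sigma_{\rm c}^2t^2/2-\ii tx}\prod_{j\le n}\phi_j(t)\,dt .
\]
The same integral over $\mathbb R$ is the density $f$ of $\Nc+\sum_{j\le n}\xi_j$. For $|t|\ge r$ and $k=\lceil1/r\rceil$, the inequality $1-\cos ky\le k^2(1-\cos y)$ gives
\[
1-|\phi_j(t)|^2\ge k^{-2}\big(1-|\phi_j(kt)|^2\big)\ge2\gamma/k^2 .
\]
Consequently $\|f-\tilde q*g\|_\infty\le Ce^{-cn}$. By Gaussian tail bounds, both $f$ and $\tilde q*g$ have mass at most $Ce^{-cn}$ on $\{|x|>(2B+B^2+1)n\}$. Hence $\|f-\tilde q*g\|_1\le Ce^{-cn}$, and so $\int\tilde q=1+O(e^{-cn})$. The density $(\tilde q/\int\tilde q)*g$ is the required approximation.

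\section{Proof of Theorem \ref{th:main}}\label{app:main}
Put $\omega(y)=y\sqrt{M^{-1}\log(2+1/(My))}$. This function is increasing and $\omega(y)/y$ is decreasing, so $\omega$ is subadditive. Moreover, $\omega(Ce^{-cM})$ is exponentially small in $M$.

\emph{Step 1: transfer of Lemma~\ref{lem:weak}.} Let $\xi$ be finite-valued and $W$ arbitrary, with $\xi$, $W$ and the noises independent. Set $V=W+T_M$ and $\tilde V=W+\tilde T_M$. By Lemma~\ref{lem:comp}, we can couple $T_M$ and $\tilde T_M$, independently of $(\xi,W)$, so that the indicator $E$ of $\{T_M\ne\tilde T_M\}$ has mean $\delta\le Ce^{-cM}$.

Conditioning on $E$ changes each of $\MI[\xi;\xi+V]$ and $\MI[\xi;\xi+\tilde V]$ by at most $\HH[E]$. The two conditional informations differ by at most $\delta\HH[\xi]$. Hence
\[
\big|\MI[\xi;\xi+V]-\MI[\xi;\xi+\tilde V]\big|\le Ce^{-cM}.
\]
Let $u,\tilde u$ be the square roots of the densities of $V,\tilde V$, so that $\|u-\tilde u\|_2^2\le2\delta$. Both variables have Gaussian components of variance at least $c$. By \eqref{eq:u} and \eqref{eq:K}, the first two derivatives of $u$ and $\tilde u$ are bounded in $L^2$. The interpolation inequality
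\begin{equation}\label{eq:interp}
\|u'-\tilde u'\|_2^2\le\|u-\tilde u\|_2\,\|u''-\tilde u''\|_2
\end{equation}
therefore gives
\begin{equation}\label{eq:Jclose}
|\J(V)-\J(\tilde V)|\le Ce^{-cM}.
\end{equation}
Lemma~\ref{lem:weak} applies to $\tilde V$ with $s=cM$, and its error term is at most $C\omega(\J(\tilde V))$. By subadditivity of $\omega$,
\begin{equation}\label{eq:star}
\Big|\MI[\xi;\xi+V]-\tfrac12\Var(\xi)\J(V)\Big|\le C\omega(\J(V))+Ce^{-cM},
\end{equation}
with constants that do not depend on $W$.

\emph{Step 2: passage to $J_M$.} Take $V=\Zc-X$ and put $F=\J(V)\ge J_M$. Let $X'$ be a copy of $X$, independent of everything else. The chain rule gives
\[
\MI[X+X';X+X'+V]=\MI[X';X'+\Zc]+\MI[X;X+V].
\]
Inequality \eqref{eq:star} applies to all three terms. Their leading parts are $\Var(X)F$, $\Var(X)J_M/2$ and $\Var(X)F/2$, and the last term equals $L_M$. Hence, for some constant $C_1$,
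\begin{equation}\label{eq:F}
(F-J_M)+\big|L_M-\tfrac12\Var(X)J_M\big|\le C_1\omega(F)+Ce^{-cM}.
\end{equation}
If $C_1\omega(F)\le F/2$, this yields $F\le2J_M+Ce^{-cM}$. Otherwise $\log(2+1/(MF))>M/(4C_1^2)$, which together with $F\le\sigma_{\rm c}^{-2}$ yields $F\le Ce^{-cM}$. In both cases $\omega(F)\le2\omega(J_M)+Ce^{-cM}$. So \eqref{eq:F} implies \eqref{eq:main}.

\emph{Step 3: a lower bound on $J_M$.} Assume (A2), and enlarge finitely many $I_j$ so that all the probabilities in (A2) are positive. Fix a value $y$ of $Y$. The event that $Y=y$, $|\Nc|\le1$ and $X^j+N^j\in I_j$ for all $j\le M$ has probability $e^{-o(M)}$. On this event, $\Zc$ lies in a deterministic interval of length $e^{o(M)}$. So the supremum of its density is at least $e^{-o(M)}$, and \eqref{eq:basic} gives $J_M\ge e^{-o(M)}$. Dividing \eqref{eq:main} by $J_M$ proves \eqref{eq:ratio}.

\section{Proof of Theorem \ref{th:rates}}\label{app:rates}
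In both parts the variables $X^j+N^j$ are tight after centering, so (A2) holds. By Theorem~\ref{th:main}, it remains to evaluate $J_M$. Put $S_M=\Zc-MY$. We begin with two observations.

(i) \emph{If the variables $V_M$ have Gaussian components, converge in law to $V$, and have bounded $\K(V_M)$, then $\J(V_M)\to\J(V)<\infty$.} Indeed, by \eqref{eq:u}, the square roots $u_M$ of their densities are bounded in the Sobolev space $H^2(\mathbb R)$. By Rellich's theorem and tightness, they are precompact in $L^2(\mathbb R)$. The square of any limit point is a density of $V$, so $u_M$ converges in $L^2$. By \eqref{eq:interp}, so does $u_M'$.

(ii) \emph{If $(S_M-d_M)/a_M$ converges in law to $V$, $a_M^2\J(S_M)\to\J(V)<\infty$ and $M/a_M\to\infty$, then $a_M^2J_M\to\J(V)$.} The upper bound follows from $J_M\le\J(S_M)$. For the lower bound, take $\varphi\in C_c^\infty(\mathbb R)$, and put $\Phi(z)=\sum_y\varphi(z-My/a_M)$, the sum running over the values of $Y$. Let $Z'=(\Zc-d_M)/a_M$ have score $v_1$. Expanding $\E(v_1+\Phi)^2\ge0$ gives
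\[
a_M^2J_M\ge\E[2\Phi'(Z')-\Phi(Z')^2]\longrightarrow\E[2\varphi'(V)-\varphi(V)^2].
\]
The limit equals $\J(V)-\E(\rho(V)+\varphi(V))^2$, where $\rho$ is the score of $V$. Its supremum over $\varphi$ is $\J(V)$.

\emph{Part (a).} Let $a_M^2=\sum_{j\le M}\Var(W_j)$. Uniform integrability and the bound $\Var(N^j)\ge p(1-\theta^2)$ give $a_M^2=\Theta(M)$ and Lindeberg's condition. So $(S_M-\E S_M)/a_M$ converges to $\mathcal N(0,1)$. Replacing $T_M$ by $\tilde T_M$ preserves this limit and, by \eqref{eq:K}, makes $\K$ bounded along the normalized sequence. Then (i) and \eqref{eq:Jclose} give $a_M^2\J(S_M)\to1$, and (ii) gives $a_M^2J_M\to1$.

\emph{Part (b).} Write $a=a_M$ and $\mu(x)=\E[N^2;|N|\le x]$. By \cite[Section~XVII.5]{Fel}, $\mu$ is regularly varying with index $2-\alpha$, the ratio $M\mu(a)/a^2$ has a finite positive limit, and $a=M^{1/\alpha+o(1)}$. Since $\mu(x)\to\infty$, we have $a^2/M\to\infty$. The fluctuations of $\Nc+\sum_jX^j$ are therefore negligible at scale $a$. So $(S_M-d_M)/a$ converges to $S$ for suitable $d_M$. We claim that
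\begin{equation}\label{eq:Kbound}
\K(S_M)+\K(\Zc)\le Ca^{-4}.
\end{equation}
Given this claim, (i) and (ii) settle the case $M/a\to\infty$. Applying (i) to $(\Zc-d_M)/a$ settles the case $M/a\to\lambda<\infty$. Both arguments work along subsequences, and all the limits are finite and positive, so $J_M=\Theta(a^{-2})$. Finally, $M/a\to\infty$ for $\alpha>1$, and $M/a\to0$ for $\alpha<1$.

To prove \eqref{eq:Kbound}, split $\Nc$ into six independent Gaussian variables of variance $\tau^2=\sigma_{\rm c}^2/6$. Form six independent blocks, each the sum of one of these and of $n=\lfloor M/6\rfloor$ sensor noises. We show below that the density $f$ of a block satisfies
\begin{equation}\label{eq:BV}
\|f'\|_1\le C/a .
\end{equation}
By \cite[Proposition~4.1]{BCG1}, if three independent variables have densities of total variation at most $b$, then their sum has Fisher information at most $3b^2/2$. Each of $S_M$ and $\Zc$ is a sum of two independent parts containing three blocks each. Hence \eqref{eq:K} and \eqref{eq:BV} imply \eqref{eq:Kbound}.

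Condition on the positions and values of the noises in the block that exceed $a$ in modulus. Except with probability $Ce^{-cM}$, the number $\ell$ of remaining noises is at least $n/2$. The functional $\|f'\|_1$ is convex, and it is at most $1/\tau$ for every conditional density. So it suffices to prove \eqref{eq:BV} for a conditional density with $n/2\le\ell\le n$. After a shift, its Fourier transform is $\chi(t)=\psi(t)^\ell e^{-\tau^2t^2/2}$. Here $\psi$ is the characteristic function of $N$, conditioned on $|N|\le a$ and then centered.

Fix $x_1$ with $\Pp(|N|\le x_1)\ge1/2$, and let $N'$ be an independent copy of $N$. For a small fixed $t_0\le1/x_1$ and $1/a\le|t|\le t_0$,
\[
1-|\psi(t)|^2\ge ct^2\,\E\big[(N-N')^2;\,|N|\le1/|t|,\,|N'|\le x_1\big]\ge ct^2\mu(1/|t|)\ge c\,|at|^{\alpha/2}/M .
\]
The second inequality uses $(N-N')^2\ge N^2/2-x_1^2$ and $\mu(x)\to\infty$. The third is Potter's bound \cite[Theorem~1.5.6]{BGT} for $\mu(x)/x^2$, which is regularly varying with index $-\alpha$. For $|t|\ge t_0$ and large $M$, Cram\'er's condition gives $|\psi(t)|\le1-c$. Thus, for all $t$,
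\[
|\psi(t)|^{\ell-1}e^{-\tau^2t^2/2}\le\mathcal E(t):=Ce^{-c|at|^{\alpha/2}}+Ce^{-cM-\tau^2t^2/2}.
\]
Centering gives $\ell|\psi'(t)|\le CM\mu(a)|t|\le Ca^2|t|$, so $|(t\chi)'|\le C(1+a^2t^2)\mathcal E(t)$. Since $a$ grows polynomially in $M$, we get $\|t\chi\|_2^2\le Ca^{-3}$ and $\|(t\chi)'\|_2^2\le Ca^{-1}$. For any function $h$ and any $a>0$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:L1}
\|h\|_1^2\le\frac\pi a\int(a^2+z^2)|h(z)|^2dz=\frac a2\|\hat h\|_2^2+\frac1{2a}\|(\hat h)'\|_2^2 .
\end{equation}
Taking $h=f'$ proves \eqref{eq:BV}.

\section{Proof of Theorem \ref{th:all}}\label{app:all}
Put $W_j=X^j+N^j$ and $W=W_1$. Let $\mathcal H$ be the space of centered square-integrable functions of $(X,N)$. For $g\in\mathcal H$, exchangeability gives
\[
A_Mg:=\sqrt M\,\E[g(X,N)|\Zc]=\E\Big[M^{-1/2}\sum_{j\le M}g(X^j,N^j)\Big|\Zc\Big].
\]
So $\|A_Mg\|_2\le\|g\|_2$, and $\|A_Mg\|_4$ is bounded in $M$ when $g$ is bounded. Let $p_x=\Pp(X=x)>0$ and $g_x=\mathbf 1_{\{X=x\}}-p_x$. The posterior probability of $X=x$ is $p_x+A_Mg_x/\sqrt M$. Expanding the relative entropy to second order gives
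\begin{equation}\label{eq:chi}
ML_M=\sum_x\frac{\|A_Mg_x\|_2^2}{2p_x}+O(M^{-1/2}).
\end{equation}

\emph{Step 1: functions uncorrelated with $W$.} Let $\mathcal D$ be the dense subspace of those $g\in\mathcal H$ that are bounded and vanish on $\{|W|>R\}$ for some $R$. We claim that $\|A_Mg\|_2\to0$ if $g\in\mathcal D$ and $\E[gW]=0$. By the fourth-moment bound, it suffices to prove that $\|A_Mg\|_1\to0$.

Let $\nu_M$ be the signed measure $\E[g(X,N);\,\Zc-\Nc\in\cdot\,]$, and let $k$ be the density of $\Nc$. Then $\|A_Mg\|_1=\sqrt M\|\nu_M*k\|_1$. By exchangeability again, the total variation norm of $\sqrt M\nu_M$ is at most $\|g\|_2$. By approximation in $L^1$, we may therefore replace $k$ with a Schwartz function whose Fourier transform has compact support.

Enlarge $R$ so that $\Pp(|W|\le R)\ge3/4$ and the law of $W$ given $|W|\le R$ is non-degenerate. Let $m_R$ be the mean of this law, and put
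\[
\psi(t)=\E\big[e^{\ii t(W-m_R)}\,\big|\,|W|\le R\big],\qquad\zeta(t)=\E\big[g\,e^{\ii t(W-m_R)}\big].
\]
Condition on $Y$ and on the positions and values of those $W_j$, $j\ge2$, with $|W_j|>R$. This writes $\nu_M*k$ as a mixture of translates of functions $h_\ell$, where $\hat h_\ell=\zeta\psi^\ell\hat k$ and $\|h_\ell\|_1\le C$. Except with probability $Ce^{-cM}$, we have $M/2\le\ell\le M$.

Since $\E g=\E[gW]=0$, near $t=0$ we have
\[
|\zeta(t)|\le Ct^2,\qquad|\zeta'(t)|+|\psi'(t)|\le C|t|,\qquad|\psi(t)|\le e^{-ct^2}.
\]
The support of $\hat k$ contains only finitely many $t_0$ with $|\psi(t_0)|=1$. For each of them, $e^{\ii t_0W}$ is almost surely constant on $\{|W|\le R\}$. So $\psi(t_0+t)$ and $\zeta(t_0+t)$ equal $\psi(t)$ and $\zeta(t)$ up to a constant factor of modulus one. Outside small neighborhoods of these points, $|\psi|\le1-c$ on the support of $\hat k$. It follows that $\|\hat h_\ell\|_2^2\le CM^{-5/2}$ and $\|(\hat h_\ell)'\|_2^2\le CM^{-3/2}$. Now \eqref{eq:L1} with $a=\sqrt M$ gives $\|h_\ell\|_1\le C/M$, which proves the claim.

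\emph{Step 2: infinite variance.} If $\E W^2=\infty$, the functional $g\mapsto\E[gW]$ is unbounded on $\mathcal D$, as the functions $(W-m_R)\mathbf 1_{\{|W|\le R\}}$ show. Its kernel is therefore dense in $\mathcal H$. Since the $A_M$ are contractions, Step~1 gives $\|A_Mg_x\|_2\to0$. By \eqref{eq:chi}, $ML_M\to0$.

\emph{Step 3: finite variance.} The kernel is now dense in the orthogonal complement of $\bar W=W-\E W$ in $\mathcal H$. Since $\E[g_xW]=p_x(x-\E X)$, Step~1 gives
\[
\|A_Mg_x\|_2=\frac{p_x|x-\E X|}{\Var(W)}\|A_M\bar W\|_2+o(1).
\]
By the law of large numbers, $Y$ can be recovered from $\Zc$ with probability tending to one. Hence $\Sigma_M=M^{-1/2}\sum_j(W_j-\E W)$ can be estimated from $\Zc$ with an error tending to zero in probability. The variables $\Sigma_M^2$ are uniformly integrable, so clipping this estimate shows that $\|\Sigma_M-\E[\Sigma_M|\Zc]\|_2\to0$. Thus $\|A_M\bar W\|_2^2\to\Var(W)$. Substituting in \eqref{eq:chi} gives $ML_M\to\Var(X)/(2\Var(W))$.

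\section{Proof of Lemma \ref{lem:sharp}}\label{app:sharp}
Let $Y$ be integer-valued. If $\Zc$ is an integer-valued variable plus an independent $G_s$, then \eqref{eq:basic} at $t=2\pi$ gives
\begin{equation}\label{eq:lat}
J_M\ge4\pi^2e^{-4\pi^2s}.
\end{equation}
For the first example, take identical sensors with integer-valued $X$ and $N$. Then \eqref{eq:lat} holds with $s=\sigma_{\rm c}^2$, while $L_M\to0$ by Theorem~\ref{th:all}.

For the second, choose an integer $r\ge(\log2)/\kappa$. Let all noises, including $\Nc$, be $\mathcal N(0,\sigma^2)$ with $0<4\pi^2\sigma^2<(\log2)/r$. Let $X$ be uniform on $\{0,1\}$, and for $j\ge2$ let $X^j$ be uniform on $\{0,2^{\lfloor(j-2)/r\rfloor}\}$. Put $\ell=\lfloor(M-2)/r\rfloor+1$. Some $\ell$ of the variables $X^2,\dots,X^M$ have a sum $U$ that is uniform on $\{0,\dots,2^\ell-1\}$. By data processing,
\[
L_M\le\MI[X;X+U]=2^{-\ell}\log2\le C\,2^{-M/r}.
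\]
Comparing with \eqref{eq:lat} for $s=(M+1)\sigma^2$ gives $L_M/J_M\to0$.

\end{document}
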